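# Blind and Omniscient Attacks on Significance Weighting: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearson correlation on co-rated items can be attacked with fake profiles, and significance weighting is a standard defence. We determine how much protection it gives. Consider $m$ items, $n$ customers, $k$ neighbours and a significance threshold $N$. The attacker must give every customer $k$ fake profiles whose similarity exceeds a fixed level $\rho<1$. With continuous ratings,
$$O\big(N^{3/2}(1-\rho^2)^{-N/2}\,(k+\log n)\log m\big)$$
random profiles suffice, chosen with no knowledge of the data, provided that each customer has at least $N$ ratings that are not nearly all equal. Conversely, suppose that $n$ is polynomially larger than $m(1-\rho^2)^{-N/2}$ and that $\log n=m^{o(1)}$. We construct a database on which an attacker who sees every rating needs the same order of profiles, with $\log n$ replaced by $N^{-2}\log n$. The bounds thus agree up to a constant when $N$ is fixed or $k\ge\log n$. For ratings without ties, they agree up to $1+o(1)$ when $k/\log n\to\infty$. For finite rating scales with given rating frequencies, we find the exact exponent in $N$.

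**Additional Key Words and Phrases:** Collaborative recommendation, robustness, significance weighting, lower bounds

## 1. INTRODUCTION

A neighbourhood recommender predicts a customer's opinion of an item from the opinions of the most similar users. An attacker can influence the prediction by creating fake users who rank among them.

O'Mahony, Hurley, Kushmerick and Silvestre [2004] studied such attacks in two ways. Their theory treats fake profiles that follow the distribution of genuine ones, except on the attacked item. Their experiments allow arbitrary profiles and expose a weakness of Pearson correlation: since it is computed on co-rated items only, a very short profile can correlate perfectly with many users. Significance weighting [Herlocker et al. 1999], which discounts correlations based on fewer than $N$ items, stopped that attack. It did not stop an attack with longer profiles built from popular items. The authors noted that their theory could not describe attacks on this weakness, and left a rigorous model of stability to future work.

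We ask how far the attack and the defence can each be taken, and reach three conclusions.

- **The attack needs no knowledge of items or tastes.** For fixed $N$, a random attack of size $O((k+\log n)\log m)$ displaces all genuine neighbours of similarity at most $\rho$. It does so simultaneously for all customers who have at least $N$ ratings that are not nearly all equal (Theorem 3.2).
- **In the worst case, knowledge does not help.** When customers sufficiently outnumber items, in the sense of condition (5), there is a database on which an attacker who sees every rating needs the same order of profiles for fixed $N$. If $k/\log n\to\infty$, even the leading constant is the same (Corollary 4.2).
- **The value of the defence is an explicit exponential.** In the same regime, significance weighting multiplies the worst-case attack size by $(1-\rho^2)^{-N/2}$, up to a factor polynomial in $N$.

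These statements concern continuous ratings. On a finite scale, a rate–distortion quantity takes the place of the exponent (Theorem 4.3).

Section 2 sets out the model and Section 3 analyses the blind attack. Section 4 gives the lower bounds, treats finite scales and reviews related work. Section 5 discusses consequences and limitations. The longer proofs are in the appendices.

## 2. ATTACKS AND SIGNIFICANCE WEIGHTING

A small example shows why ignorance need not hinder an attacker. Suppose that there is no significance weighting, and that a customer has rated two items differently. A fake profile that rates only these two items and the attacked item has correlation $+1$ with her if it orders the two items as she does, and $-1$ if it reverses them. The attacker need not guess her order, because he can submit both versions. Neighbour selection keeps the right one and discards the wrong one. What matters is therefore the probability that a random profile is highly similar to her by chance.

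### 2.1 Formal framework

There are $m\ge8$ ordinary items and one *target* item. A profile rates some of the items. Except in Section 4.2, ratings lie in $[0,1]$. The database contains $n\ge2$ *customers*, who have not rated the target, and any number of genuine *raters*, who have.

Let the profiles $a$ and $f$ have *overlap* $t$, meaning that $t$ items are rated by both. Let $r(a,f)$ be the Pearson correlation of their ratings on these items, with $r=0$ if $t\le1$ or either vector is constant. The means in this correlation are taken over the co-rated items. This is the version in which two common items always give $\pm1$ or $0$, the property that O'Mahony et al. exploit. For an integer $N\ge2$, the similarity is
$$w(a,f)=\min\{1,t/N\}\cdot r(a,f).$$
The choice $N=2$ gives unweighted Pearson correlation.

The neighbours of a customer $a$ are the $k$ most similar profiles that rate the target, with ties resolved in favour of genuine raters. Her prediction is
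$$\bar v_a+\frac{\sum_i w(a,i)(v_i-\bar v_i)}{\sum_i|w(a,i)|},$$
where $i$ ranges over the neighbours, $v_i$ is the rating of the target, and a bar denotes a profile's mean rating.

An *attack of size $T$* adds $T$ fake profiles of any lengths. Fix a level $\rho\in(0,1)$.

*Definition 2.1.* A profile $f$ *hits* the customer $a$ if $w(a,f)>\rho$. An attack *captures* $a$ if at least $k$ of its profiles hit $a$.

The level represents the quality of the genuine neighbours. If no genuine rater hits $a$, then capturing her fills her neighbourhood with fakes. If $k$ genuine raters have similarity at least $\rho$ with $a$, then only fakes that hit her can enter her neighbourhood.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed parameters, such as $\rho$, but never on $k,m,n,N$ or $T$. We write $A\asymp B$ when $cB\le A\le CB$.

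### 2.2 Chance correlations

For $t\ge2$, let $Z_t$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{t-1}$. Put $\pi_0=\pi_1=0$, and define
$$\pi_t=\Pr\big[Z_t>\rho\max\{1,N/t\}\big],\qquad \kappa=\sum_{t\ge2}\frac{\pi_t}{t},\qquad R=\frac12\ln\frac1{1-\rho^2}.$$

**LEMMA 2.2.** *(a) Let two profiles have overlap $t$. Suppose that on the co-rated items one has independent standard Gaussian ratings and the other has a fixed vector $y$. Their similarity exceeds $\rho$ with probability $\pi_t$ if $y$ is not constant, and with probability $0$ otherwise.*

*(b) We have $\pi_t\le C\pi_Ne^{-R|t-N|}$ for all $t$, and $\kappa\asymp\pi_N/N\asymp N^{-3/2}e^{-RN}$.*

PROOF. After centring and normalising, a Gaussian vector is uniform on the unit sphere of the $(t-1)$-dimensional space of vectors with sum zero. This gives (a).

For $t\ge3$, the density of $Z_t$ is $b_t(1-u^2)^{(t-4)/2}$ with $b_t\asymp\sqrt t$. Multiplying it by $u\in[\rho,1]$ changes it by a bounded factor, and the product can be integrated exactly. Hence
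$$\Pr[Z_t>r]\asymp t^{-1/2}(1-r^2)^{(t-2)/2}\qquad(\rho\le r<1),$$
which also holds for $t=2$.

For $t\ge N$ this gives $\pi_t\asymp t^{-1/2}e^{-Rt}$. For $t\le\rho N$ we have $\pi_t=0$. In the remaining range, take $r=\rho N/t$. Bernoulli's inequality gives $1-r^2\le(1-\rho^2)^{N^2/t^2}$, so
$$\pi_t\le CN^{-1/2}e^{-RN^2/t}\le CN^{-1/2}e^{-RN-R(N-t)}.$$
This proves the bound on $\pi_t$. Summing over $t>\rho N$ gives $\pi_N/N\le\kappa\le C\pi_N/N$. □

An increasing affine change of a profile's ratings does not alter its similarities. Gaussian ratings can therefore always be rescaled into $[0,1]$ after they are drawn.

We write $b(M,p,t)=\binom Mt p^t(1-p)^{M-t}$. Both the attack and the lower bound rest on the beta integral
$$\int_0^1 b(M,p,t)\,\frac{dp}{p}=\frac1t\qquad(1\le t\le M),\tag{1}$$
whose value does not depend on $M$.

## 3. BLIND ATTACK ANALYSIS

By Lemma 2.2, the useful overlaps are those close to $N$. Shorter ones are discounted, and longer ones rarely correlate by chance. The attacker does not know how many items a customer has rated, so he spreads his profile lengths evenly over all orders of magnitude.

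*Definition 3.1.* The *blind attack* generates each fake profile independently, as follows.

1. Draw $q\in[1/(m\ln m),1]$ so that $\ln q$ is uniform.
2. Select each ordinary item independently with probability $q$.
3. Give the selected items independent standard Gaussian ratings, and rescale these into $[0.9,1]$ by an increasing affine map.
4. Give the target the rating $0$.

Consider a customer with $M$ ratings, and let $1\le t\le M$. The part of integral (1) below $1/(m\ln m)$ is at most $(M/(m\ln m))^t/t\le1/(t\ln m)$. Therefore
$$\Pr[\text{the overlap is }t]\ge\frac1{tL},\qquad\text{where } L=\frac{\ln(m\ln m)}{1-1/\ln m}=(1+o(1))\ln m.\tag{2}$$
Given the overlap $t$, the co-rated items form a uniform $t$-subset of her items.

Define her *spread* as the probability that two distinct items, drawn uniformly from those she has rated, have different ratings. A profile without ties has spread $1$. If her spread is at least $\delta$, then for $t\ge2$ her ratings on the co-rated items are non-constant with probability at least $\delta$. If also $M\ge s$, Lemma 2.2(a) shows that each fake hits her with probability at least
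$$\delta\kappa_s/L,\qquad\text{where }\kappa_s=\sum_{2\le t\le s}\pi_t/t.\tag{3}$$

Now suppose that $T$ independent fakes each hit a customer with probability at least $\theta$, and that
$$T\ge\big(\sqrt k+2\sqrt{\ln n}\big)^2/\theta.\tag{4}$$
The expected number $\mu$ of hits then satisfies $(\mu-k)/\sqrt\mu\ge\sqrt\mu-\sqrt k\ge2\sqrt{\ln n}$. By the Chernoff bound, she escapes capture with probability at most $e^{-(\mu-k)^2/(2\mu)}\le n^{-2}$.

Finally, a fake that hits anyone rates at least two ordinary items, so its mean rating is at least $0.6$. A union bound over the customers now yields our first theorem.

**THEOREM 3.2 (BLIND ATTACK).** *Suppose that every customer has at least $s\ge N$ ratings and spread at least $\delta>0$. With probability at least $1-1/n$, the blind attack of size*
$$T=\left\lceil\frac{(\sqrt k+2\sqrt{\ln n})^2\,L}{\delta\kappa_s}\right\rceil$$
*captures every customer. In that event, each customer $a$ who is hit by no genuine rater receives a prediction of at most $\bar v_a-0.6$.*

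By Lemma 2.2(b), $\kappa_s\asymp\kappa$, and $\kappa_s/\kappa\to1$ as $s-N\to\infty$. In particular,
$$T=O\big(\delta^{-1}N^{3/2}e^{RN}(k+\ln n)\ln m\big).$$

The single term $t=N$ in (3) already gives this order. Hence the same bound holds, with a larger constant, however overlaps below $N$ are discounted, even if they are ignored altogether.

## 4. OMNISCIENT ATTACK ANALYSIS

We now let the attacker read the whole database and spend unlimited time designing his profiles. He could copy each customer $k$ times, so a bound that matches Theorem 3.2 requires many customers. Fix $\eta\in(0,1)$. We let $m\to\infty$, with $k$, $n$ and $N$ varying arbitrarily subject to
$$m\,e^{RN}\le n^{1-\eta}\qquad\text{and}\qquad \ln n=m^{o(1)}.\tag{5}$$

### 4.1 A hard database

Put $\ell=\lfloor\log_2(m/(\ln n)^4)\rfloor$, so that $\ell\ln2=(1-o(1))\ln m$. A *random customer* draws $z$ uniformly from $[1,\ell+1)$ and rates each ordinary item independently with probability $p=2^{-z}$. Her ratings are independent standard Gaussians.

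This is the recipe of the blind attack, with a slightly narrower range of densities, and the calculation of Section 3 now runs in reverse. For a fixed fake that rates the set $F$ of ordinary items, Lemma 2.2(a) and (1) give
$$\Pr[\text{the fake hits a random customer}]\le\frac1{\ell\ln2}\sum_{t\ge2}\pi_t\int_0^1b(|F|,p,t)\,\frac{dp}p\le\frac{\kappa}{\ell\ln2}.\tag{6}$$

Two difficulties remain. First, the attacker chooses his profiles after the customers have been drawn. Second, he may coordinate the profiles so that each one hits customers whom the others miss. Appendix A deals with both.

**THEOREM 4.1 (OMNISCIENT ATTACK).** *Assume (5). For large $m$ there is a database with $n$ customers and $kn$ raters that has the following properties.*

*(a) Every customer has spread $1$ and at least $(\ln n)^3$ ratings. Her $k$ most similar raters all have similarity exactly $\rho$.*

*(b) Every possible fake profile hits at most $(1+o(1))\,\kappa n/\ln m$ customers.*

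*(c) Every attack of size at most $c\ln m\ln n/(N^2\kappa)$ leaves the neighbourhoods and predictions of at least $n^{1-\eta}$ customers unchanged.*

Part (b) is a stability guarantee for attacks of every size: $T$ fakes occupy at most a fraction $(1+o(1))\,T\kappa/(k\ln m)$ of the $kn$ places in the customers' neighbourhoods. By part (a), Theorem 3.2 applies to this database with $\delta=1$ and $\kappa_s=(1-o(1))\kappa$. Combining the two theorems gives the following.

**COROLLARY 4.2.** *Assume (5). Let $T^*$ be the size of the smallest attack that fills every customer's neighbourhood with fakes in the database of Theorem 4.1. Then*
$$\max\Big\{(1-o(1))\,k,\ \frac{c\ln n}{N^2}\Big\}\frac{\ln m}{\kappa}\ \le\ T^*\ \le\ (1+o(1))\big(\sqrt k+2\sqrt{\ln n}\big)^2\,\frac{\ln m}{\kappa},$$
*and the blind attack achieves the upper bound. In particular:*

- *if $N$ is fixed, then $T^*=\Theta((k+\ln n)\ln m)$;*
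- *if $k\ge\ln n$, then $T^*\asymp N^{3/2}(1-\rho^2)^{-N/2}\,k\ln m$;*
- *if $k/\ln n\to\infty$, then $T^*=(1+o(1))\,k\ln m/\kappa$.*

### 4.2 Finite rating scales

Suppose now that all ratings, genuine and fake, lie in a fixed finite set $V\subset\mathbb R$ with $|V|\ge2$. Fix a distribution $P$ on $V$ whose smallest probability $P_{\min}$ is positive. Call a customer *typical* if she has at least $2N^2/P_{\min}$ ratings and uses each $v\in V$ with frequency at least $(1-\frac1{2N})P(v)$. This places no restriction on which items she rates or which of them she prefers.

For a distribution $Q$ of pairs $(X,Y)\in V^2$, let $r(Q)$ be its correlation, taken to be $0$ if $X$ or $Y$ is constant. Let $D(Q)$ be the Kullback–Leibler divergence of $Q$ from $P\otimes Q_Y$, where $Q_Y$ is the law of $Y$. Define
$$R_P=\inf_{Q:\ r(Q)>\rho}\ \frac{\rho\,D(Q)}{r(Q)}.$$

We adapt the blind attack as follows. In step 3, each fake draws a distribution on $V$ uniformly from the simplex and samples its ratings independently from it. In step 4 it gives the target the lowest rating. This recipe does not depend on $P$, $N$ or $\rho$. The next theorem is proved in Appendix B.

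**THEOREM 4.3 (FINITE SCALES).** *We have $0<R_P<\infty$, and the following hold for each fixed $\zeta>0$.*

*(a) With probability at least $1-1/n$, a blind attack of size at most $Ce^{(R_P+\zeta)N}(k+\ln n)\ln m$ captures any given $n$ typical customers.*

*(b) Assume (5) with $R_P$ in place of $R$. For large $m$ there are $n$ typical customers such that every attack that captures them all has size at least $c\,e^{(R_P-\zeta)N}(k+\ln n)\ln m$.*

*(c) For equally frequent likes and dislikes, $R_P=\frac12\big[(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)\big]$.*

### 4.3 Related work

After O'Mahony et al. [2004], attacks that use different amounts of knowledge were compared experimentally by Lam and Riedl [2004] and Mobasher et al. [2007]. Chen et al. [2019] optimise fake profiles against neighbourhood recommenders. Random filler ratings are standard in this literature. What the blind attack adds is a choice of profile lengths for which optimality can be proved.

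On the theoretical side, the behaviour of $k$-NN under class noise is now well understood [Cannings et al. 2020; Reeve and Kabán 2019], but those models do not let an attacker choose which items to rate. Yan and Van Roy [2009] show by example that nearest neighbour algorithms can be highly manipulable, and prove robustness for a different class of algorithms. Resnick and Sami [2007] and Jia et al. [2023] obtain guarantees by changing the recommender. We know of no earlier matching upper and lower bounds on attack size for Pearson correlation on co-rated items.

The closest mathematics comes from radio networks. Trying every density in order to meet a set of unknown size is the idea of the Decay protocol of Bar-Yehuda et al. [1992]. Alon et al. [1991] construct polynomially many subsets of an $m$-element set with the following property: any collection containing, for each subset, a set that meets it in exactly one element has $\Omega(\log^2m)$ members. Newport [2014, Lemma 3.1] states this result together with its averaging counterpart, which is the analogue of (6).

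Our Lemma A.1 generalises the probabilistic core of that lower bound. From Alon et al. we take the plan of forbidding some elements and averaging over densities. In their problem a set is safe once it has been met twice. In ours, a further rating can create a hit as well as destroy one, and the cost of avoiding a fake must be proportional to its exponentially small chance of hitting. We handle this with a potential function and the lopsided local lemma.

Finally, $R$ is Shannon's [1959] Gaussian rate–distortion function at distortion $1-\rho^2$. The use of random ratings is random coding, and Appendix B uses the standard method of types [Csiszár and Körner 2011].

## 5. DISCUSSION

Attack size is usually reported as a fraction of the user population. Our results show that a fixed significance threshold cannot keep this fraction away from zero. Suppose that $k\ln m=n^{o(1)}$ and that the customers satisfy Theorem 3.2 with fixed $\delta$. If $N\le(1-\eta)\ln n/R$, then $n^{1-\eta+o(1)}$ blind fakes capture them all. If instead $N\ge(1+\eta)\ln n/R$, then by (6), $n$ fakes chosen without seeing the random customers of Section 4.1 hit a vanishing expected fraction of them. The critical threshold against blind attacks on that population is therefore
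$$N\sim\frac{2\ln n}{\ln(1/(1-\rho^2))}.$$

The analysis has several limits. The lower bound is a worst case, and knowledge can certainly help on databases with popular items and shared tastes. We count profiles rather than ratings, some of our fakes are very long, and we do not model attack detection. Capture need not displace genuine neighbours whose similarity exceeds $\rho$. The upper bound is informative only for large populations, so it does not conflict with the failure of random profiles on the small data-sets of O'Mahony et al.

One gap remains in the bounds themselves. When $N$ grows and $k=o(\ln n)$, the two sides of Corollary 4.2 differ by a factor of order at most $N^2$. We do not know which side is closer to the truth.

## A. PROOF OF THEOREM 4.1

We use three published results.

**Lopsided local lemma** [Erdős and Spencer 1991; Alon and Spencer 2016, Section 5.1]. Let finitely many events be the vertices of a graph. Suppose that $\Pr[B\cap E]\le\Pr[B]\Pr[E]$ whenever $E$ is the event that none of some set of non-neighbours of $B$ occurs. If numbers $x_B\in[0,1)$ satisfy $\Pr[B]\le x_B\prod_{B'\sim B}(1-x_{B'})$ for all $B$, then with probability at least $\prod_B(1-x_B)$ no event occurs.

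**Relative deviations** [Boucheron et al. 2005, Theorem 5.1]. Let a class of sets have at most $G$ traces on any $2n$ points, and put $\Delta=\ln(4nG)/n$. Write $\nu$ for the probability of a set and $\hat\nu$ for its frequency in $n$ independent samples. With probability at least $1-2/n$, every set in the class satisfies $\nu-\hat\nu\le2\sqrt{\nu\Delta}$ and $\hat\nu-\nu\le2\sqrt{\hat\nu\Delta}$. These imply
$$\big|\sqrt{\hat\nu}-\sqrt\nu\big|\le2\sqrt\Delta.\tag{7}$$

**Sign patterns** [Warren 1968; Goldberg and Jerrum 1995]. Any $M\ge m$ real polynomials of degree at most $2$ in $m$ variables have at most $(CM/m)^m$ sign patterns in $\{-,0,+\}^M$.

The main step is the following lemma, which limits what coordination can achieve. It does not depend on the form of the similarity measure, and $(\pi_t)$ may be any non-negative sequence with $\pi_0=0$.

**LEMMA A.1.** *Under $\Pr_p$, let a profile rate each of $m$ items independently with probability $p$, with independent ratings from a fixed distribution. Let $S$ be its set of rated items. For $f=1,\dots,T$, let $A_f$ be an event determined by the restriction of the profile to a set $F_f$, and suppose that $\Pr[A_f\mid S]\le\pi_{|S\cap F_f|}$ for every $S$.*

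*Let $0<\epsilon\le\frac12$, and suppose that $\Gamma=\sum_t\pi_te^{4\epsilon t}$ is finite. Then for every $p_0\in(0,\frac12]$ and every integer $\ell\ge1$, one of the densities $p_i=2^{-i}p_0$, $0\le i<\ell$, satisfies*
$$\Pr\nolimits_{p_i}[\text{no }A_f\text{ occurs}]\ge\exp\Big(-\frac{34\,T\,\Gamma}{\epsilon\ell}\Big).$$

PROOF. We forbid the items on which the events concentrate, and apply the local lemma to the rest.

Put $g_t=\pi_te^{4\epsilon t}$, and for a density $p$ put $p'=(1-\epsilon)p$. For a set $U$ of permitted items, put $M_f=|F_f\cap U|$. When $M_f\ge1$, define
$$h_f=\sum_{t\ge1}g_t\big[b(M_f-1,p',t)+b(M_f-1,p',t-1)\big].$$
Call an item $j\in U$ *heavy* if $\sum_{f:\,j\in F_f}h_f>\epsilon/2$.

*Step 1: removing heavy items.* Start with all items permitted. In stage $i=0,\dots,\ell-1$, set $p=p_i$ and remove heavy items one at a time, recomputing the $h_f$ after each removal, until none is left. Removed items are never restored. Let $d_i$ be the number removed in stage $i$, and let $U_i$ be the permitted set at the end of that stage.

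Consider the potential
$$\Phi=\sum_f\sum_{t\ge1}g_t\Big(\Pr[\mathrm{Bin}(M_f,p')>t]+\Pr[\mathrm{Bin}(M_f,p')>t-1]\Big).$$
It lies in $[0,2T\Gamma]$ and does not increase when $p$ is halved. Moreover,
$$\Pr[\mathrm{Bin}(M,p')>t]-\Pr[\mathrm{Bin}(M-1,p')>t]=p'\,b(M-1,p',t).$$
Removing a heavy item $j$ therefore lowers $\Phi$ by $p'\sum_{f:\,j\in F_f}h_f>\epsilon p/4$. Hence $\sum_ip_id_i\le8T\Gamma/\epsilon$. Since the densities halve at each stage,
$$\sum_ip_i(m-|U_i|)=\sum_ip_i\sum_{i'\le i}d_{i'}\le2\sum_ip_id_i\le\frac{16\,T\Gamma}\epsilon.\tag{8}$$

*Step 2: a dependency graph.* Fix a stage, write $p=p_i$ and $U=U_i$, and condition on $S\subseteq U$. The items remain independent. For each $f$ and each non-empty $J\subseteq F_f\cap U$, define
$$B_{f,J}=A_f\cap\{S\cap F_f=J\}.$$
Since $\pi_0=0$, it suffices to avoid these events. Join distinct events $B_{f,J}$ and $B_{f',J'}$ if $J\cap F_{f'}\ne\emptyset$ or $J'\cap F_f\ne\emptyset$.

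Let $B=B_{f,J}$, and let $E$ be the event that none of some set of non-neighbours of $B$ occurs. Let $E_0$ be the event that $E$ holds after all ratings in $F_f$ are erased. We make three observations.

- $E_0$ depends only on items outside $F_f$, so it is independent of $B$.
- A non-neighbour $B_{f',J'}$ that occurs still occurs after the erasure, because $J'\cap F_f=\emptyset$. Hence $E_0\subseteq E$.
- On $B$, the erasure removes only $J$, which misses $F_{f'}$ for every non-neighbour. Hence $B\cap E=B\cap E_0$.

It follows that $\Pr[B\cap E]=\Pr[B]\Pr[E_0]\le\Pr[B]\Pr[E]$.

*Step 3: the weights.* Put $x_{f,J}=e^{\epsilon(|J|+pM_f)}\Pr[B_{f,J}]$. We have $p/p'\le e^{2\epsilon}$ and $(1-p)/(1-p')\le e^{-\epsilon p}$. So, with $t=|J|$,
$$x_{f,J}\le e^{\epsilon(t+pM_f)}\,\pi_t\,p^t(1-p)^{M_f-t}\le g_t\,(p')^t(1-p')^{M_f-t}.$$
Summing over all $J$, and then over those $J$ that contain a given $j\in F_f\cap U$, gives
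$$X_f:=\sum_Jx_{f,J}\le\sum_{t\ge1}g_t\,b(M_f,p',t)\le h_f,\qquad \sum_{J\ni j}x_{f,J}\le p\,h_f.\tag{9}$$
(If $M_f=0$, there are no events and $X_f=0$.)

No item of $U$ is heavy. Thus every weight is at most $\epsilon/2$, and the total weight of the neighbours of $B_{f,J}$ is at most
$$\sum_{j\in J}\ \sum_{f':\,j\in F_{f'}}h_{f'}+\sum_{j\in F_f\cap U}\ \sum_{f':\,j\in F_{f'}}p\,h_{f'}\le\frac\epsilon2\big(|J|+pM_f\big).$$
Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the condition of the local lemma holds. The conditional probability of avoiding all the events is therefore at least $\exp(-2\sum_fX_f)$.

The event $S\subseteq U$ has probability at least $e^{-2p(m-|U|)}$. Marking the stage by a superscript, we obtain
$$-\ln\Pr\nolimits_{p_i}[\text{no }A_f\text{ occurs}]\le2p_i(m-|U_i|)+2\sum_fX_f^{(i)}.\tag{10}$$

*Step 4: averaging over stages.* Let $W_0$ contain each item independently with probability $p_0'$, and let $W_{i+1}$ keep each element of $W_i$ independently with probability $\frac12$. For fixed $f$, the count $Y_i=|W_i\cap F_f\cap U_i|$ has law $\mathrm{Bin}(M_f^{(i)},p_i')$.

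The sequence $(Y_i)$ is non-increasing, and at each step it stays at a positive value with conditional probability at most $\frac12$. It therefore visits each $t\ge1$ at most twice in expectation, which means that $\sum_ib(M_f^{(i)},p_i',t)\le2$. By (9), $\sum_iX_f^{(i)}\le2\Gamma$.

Together with (8), this shows that the right side of (10) sums over $i$ to at most $32T\Gamma/\epsilon+4T\Gamma\le34T\Gamma/\epsilon$. One of the $\ell$ stages is at most the average. □

PROOF OF THEOREM 4.1. Draw $n$ independent random customers. We show that each of the three properties holds with probability $1-o(1)$. Note that (5) gives $m\le n$ and $N\le\ln n/R$.

*Part (a).* Every density satisfies $pm\ge(\ln n)^4/2$. By the Chernoff bound, with probability $1-o(1)$ all customers have at least $(\ln n)^4/4$ ratings. Almost surely no customer has a tie.

For each customer $a$, choose ratings on her items whose correlation with hers is exactly $\rho$. This is possible because she has at least three ratings. Extend them to all $m$ items in any way that depends only on $a$, and add a rating of the target. Include $k$ copies of this profile as raters. Their overlap with $a$ exceeds $N$, so their similarity with her is $\rho$.

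Any other customer is independent of this profile, and her overlap with it is her own number of ratings $s$. Given $s\ge(\ln n)^3$, it hits her with probability at most $\pi_s\le Ce^{-R(s-N)}=o(n^{-2})$. A union bound over pairs proves (a).

*Counting traces.* Fix $2n$ customer profiles and the set of ordinary items rated by a fake. Let $\tilde x$ and $\tilde y$ be the centred ratings of a customer and of the fake on their $t\ge2$ co-rated items. The fake hits her exactly when
$$\langle\tilde x,\tilde y\rangle>0\quad\text{and}\quad\min\{1,t/N\}^2\langle\tilde x,\tilde y\rangle^2-\rho^2\|\tilde x\|^2\|\tilde y\|^2>0.$$
Both expressions are polynomials of degree at most $2$ in the fake's ratings. There are $2^m$ choices for the set of items. By the bound on sign patterns, the sets hit by single fakes have at most $e^{Cm\ln n}$ traces. Consequently, the sets missed by attacks of size $T$ have at most $e^{CTm\ln n}$ traces.

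*Part (b).* For single fakes, (5) and Lemma 2.2(b) give
$$\Delta\le Cm\ln n/n\le Ce^{-RN}n^{-\eta}\ln n=o(\kappa/\ln m).$$
By (6) and (7), every fake hits at most a fraction $(1+o(1))\kappa/\ln m$ of the customers.

*Part (c).* Take $\epsilon=\min\{R/8,1/N\}$. Then $e^{4\epsilon t}\le e^4e^{R|t-N|/2}$, so Lemma 2.2(b) gives $\Gamma\le C\pi_N$ and $\Gamma/\epsilon\le CN^2\kappa$.

Let $T=\lfloor c\ln m\ln n/(N^2\kappa)\rfloor$. We may assume that $T\ge1$, and smaller attacks can be padded to size $T$. Fix an attack of this size, and let $A_f$ be the event that its $f$th profile hits a random customer. Lemma 2.2(a) supplies the hypothesis of Lemma A.1.

Write $z=1+u+i$, where $u\in[0,1)$ and $i\in\{0,\dots,\ell-1\}$ are independent and uniform. For each $u$, apply Lemma A.1 with $p_0=2^{-1-u}$. If $c$ is small enough, the attack misses a random customer with probability
$$\nu\ge\frac1\ell\exp\Big(-\frac{CTN^2\kappa}{\ell}\Big)\ge\frac{n^{-\eta/2}}{\ell}.$$

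On the other hand, $T\le Ce^{RN}(\ln n)^2$, so for the class of missed sets
$$\Delta\le CTm\ln n/n\le Cn^{-\eta}(\ln n)^3=o(n^{-\eta/2}/\ell).$$
By (7), every attack of size $T$ misses at least $n^{1-\eta/2}/(4\ell)\ge n^{1-\eta}$ customers. By (a), no fake enters their neighbourhoods. □

## B. PROOF OF THEOREM 4.3

Let $d=|V|$. The *type* of a sequence is its empirical distribution. Let $Q$ be a joint type of length $t$, let $y\in V^t$ have type $Q_Y$, and let $x$ have law $P^t$. Then [Csiszár and Körner 2011, Lemma 2.6]
$$(t+1)^{-d^2}e^{-tD(Q)}\le\Pr[(x,y)\text{ has type }Q]\le e^{-tD(Q)}.\tag{11}$$

*The exponent.* Taking $X=Y$ with law $P$ shows that $R_P<\infty$. For positivity, note that $D(Q)$ is the average divergence from $P$ of the law of $X$ given $Y$. Pinsker's inequality gives $\mathrm{Var}(\mathbb E[X\mid Y])\le CD(Q)$, and also $\mathrm{Var}\,X\ge c$ when $D(Q)$ is small. By Cauchy–Schwarz,
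$$r(Q)^2\le\mathrm{Var}(\mathbb E[X\mid Y])/\mathrm{Var}\,X.\tag{12}$$
So $r(Q)>\rho$ forces $D(Q)\ge c$, and $R_P>0$.

*Part (a).* Choose $Q$ with $r(Q)>\rho$ and a number $\tau$ such that $\rho/r(Q)<\tau<1$ and $\tau D(Q)<R_P+\zeta/2$. Put $t=\lceil\tau N\rceil\le N$, and choose joint types $Q_t$ that converge to $Q$. By continuity, for large $N$,
$$(t/N)\,r(Q_t)>\rho\qquad\text{and}\qquad tD(Q_t)\le(R_P+\zeta/2)N.$$

Fix a typical customer. By (2), a fake has overlap $t$ with her with probability at least $1/(tL)$. Under the uniform distribution on the simplex, all types of length $t$ are equally likely. The fake's ratings on the co-rated items therefore have type $(Q_t)_Y$ with probability at least $(t+1)^{-d}$.

Listed in random order, her ratings on these items are a sample without replacement, independent of the fake's ratings. By typicality, each draw equals $v$ with conditional probability at least
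$$\Big(1-\frac1{2N}\Big)P(v)-\frac{P_{\min}}{2N}\ge\Big(1-\frac1N\Big)P(v).$$
Thus each sequence has at least $(1-1/N)^N\ge\frac14$ times its probability under $P^t$. By (11), the fake hits her with probability at least
$$\frac{e^{-(R_P+\zeta/2)N}}{4L\,(N+1)^{d^2+d+1}}\ge\frac{c\,e^{-(R_P+\zeta)N}}{L}.$$

For the finitely many remaining values of $N$, use $t=N$ and a non-constant type with $X=Y$. This gives similarity $1$ with probability at least $c/L$. Part (a) now follows from (4).

*Part (b).* We may assume that $\zeta<R_P$. If a joint type $Q$ of length $t$ produces a hit, then $r(Q)>\rho\max\{1,N/t\}$, and so $tD(Q)\ge R_P\max\{t,N\}$. There are at most $(t+1)^{d^2}$ joint types. By (11), a fixed fake with overlap $t\ge1$ hits a customer whose ratings are independent with law $P$ with probability at most
$$\pi_t:=Ce^{-R'\max\{t,N\}},\qquad\text{where }R'=R_P-\zeta/2.$$
Use this sequence, with $\pi_0=0$, in place of that of Section 2.2. Put $\epsilon=\min\{R'/8,1/N\}$ and $K=e^{(R_P-\zeta)N}$. Then
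$$\sum_{t\ge1}\pi_t/t\le\Gamma/\epsilon\le CN^2e^{-R'N}\le C/K.$$

Draw $n$ customers as in Section 4.1, but with ratings from $P$. With probability $1-o(1)$ they all have at least $(\ln n)^4/4$ ratings. Since $N\le\ln n/R_P$, Hoeffding's inequality shows that with probability $1-o(1)$ they are all typical.

There are $(d+1)^m$ ways to rate the ordinary items. For attacks of size $T\ge1$ we therefore have $\Delta\le CTm\ln n/n\le CTn^{-\eta}\ln n/K$.

As in (6), one fake hits a random customer with probability at most $C/(K\ell)$. By (7) with $T=1$, no fake hits more than $Cn/(K\ell)$ customers. Capturing them all therefore takes at least $cKk\ln m$ fakes.

Now let $T=\lfloor cK\ln m\ln n\rfloor$ with $c$ small. As in Appendix A, Lemma A.1 shows that each attack of size $T$ misses a random customer with probability at least $n^{-\eta/2}/\ell$, while $\Delta\le Cn^{-\eta}(\ln n)^3$. By (7), every such attack misses one of the $n$ customers. The larger of the two lower bounds gives (b).

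*Part (c).* Take $V=\{-1,1\}$, and let
$$I(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big]=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}.$$
Let $r(Q)>\rho$. With $u=\mathbb E[X\mid Y]$ we have $D(Q)=\mathbb E\,I(u)$. By (12),
$$r(Q)^2\le\frac{\mathbb Eu^2-(\mathbb Eu)^2}{1-(\mathbb Eu)^2}\le\mathbb Eu^2.$$
Since $I$ is a convex increasing function of $u^2$, Jensen's inequality gives $D(Q)\ge I(r(Q))$. Since $I(r)/r$ increases with $r$, it follows that $R_P\ge I(\rho)$. Distributions with uniform marginals and correlation $r\downarrow\rho$ give equality. □
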